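# DISCRIMINATIVE CAPACITY OF STABLE GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filters that are stable to perturbations of the graph cannot resolve high frequencies. Graph neural networks (GNNs) are believed to escape this limitation because their nonlinearities move high-frequency information into the low band. We determine how much information can be moved. On a graph with $N$ nodes and $K$ Laplacian eigenvalues below the cutoff, a linear filter bank discriminates at most $K$ dimensions of the input. We prove that a stable GNN with $L$ layers discriminates, with a fixed margin, at most a constant times $K(1+\log(N/K))^L$ dimensions. The bound holds for every weighted graph, every width and all nonexpansive nonlinearities. Its order is attained by a Haar scattering network, so each layer is worth exactly one logarithmic factor. For smooth filters, discriminating a fixed fraction of all dimensions requires depth of order $\log(N/K)$, and this is also attained.

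## 1. Introduction

Measurements taken on power grids, sensor networks and robot teams are signals on the nodes of a graph [2]. The graph is seldom known exactly. An architecture that processes such signals should therefore be stable to perturbations of the graph, while still telling different signals apart.

For linear graph filters these two requirements conflict. Gama, Bruna and Ribeiro [3] obtained stability to relative perturbations from the integral Lipschitz condition, which makes a filter nearly flat at large eigenvalues. Following Mallat's analysis of scattering [5], they argued that GNNs resolve the conflict. Nonlinearities spill high-eigenvalue content into low eigenvalues, where stable filters can separate it. This has become a standard explanation of the advantage of GNNs over linear filters [4].

Pfrommer, Gama and Ribeiro [1] made the explanation precise. They call two signals discriminable when the outputs differ on the $K$ eigenvectors below a cutoff frequency, and they compare one nonlinear layer with a linear bank in this sense. They leave open the roles of the number of filters and of the nonlinearity. Their notion counts any nonzero difference, however small, so it does not measure how much of the input reaches the low band in usable form.

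Other lines of work address nearby questions. Tradeoffs between discriminability and convergence on geometric graphs are studied in [6]. Energy propagation results for scattering networks [7, 8, 9] track the norm of one signal, which does not control distances between signals. The separation capacity in [10] counts dichotomies with no margin. Wide networks followed by sum pooling can be injective on multisets without being bi-Lipschitz [11]. Over-squashing estimates [12] bound the influence of one node on another in terms of the width and the topology. To our knowledge, no earlier result limits the discriminability of stable GNNs uniformly over graphs and widths.

We define the discriminative capacity as the largest dimension of a family of signals that is discriminated, in the sense of [1], with a given margin. We bound it for all stable GNNs on all graphs (Theorem 1) and attain the bound (Theorem 2). This gives its exact order at every fixed depth (Corollary 1). We then bound the depth needed to discriminate a fixed fraction of all dimensions (Theorem 3), and show that a polylogarithmic limit also holds for finite sets of signals (Theorem 4).

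The extremal network is the Haar scattering transform of Cheng, Chen and Mallat [13], who established its piecewise orthogonality and counted its coefficients. Our main contribution is the converse: at a fixed depth, no stable GNN on any graph does better by more than a constant factor. The proof draws on Littlewood–Paley–Stein theory [14, 15, 16], the uniform convexity of Schatten classes [17] and Hirschman's three-lines lemma [18].

Section 2 describes the architecture and Section 3 states the results. Section 4 gives explicit examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Graph Neural Networks

Throughout, the support matrix $S\in\mathbb R^{N\times N}$ is a nonzero *generalized Laplacian*: it is symmetric and positive semidefinite, with $S_{ij}\le0$ for $i\ne j$. This covers the combinatorial and normalized Laplacians of every undirected weighted graph. Its eigenvalues are $0\le\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $v_k$.

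A signal with $F$ features is a vector in $\mathbb R^N\otimes\mathbb R^F$. An $N\times N$ matrix acts on each feature separately. Unmarked norms are Euclidean norms for vectors and operator norms for matrices.

A filter bank with frequency response $H:[0,\lambda_N]\to\mathbb R^{F'\times F}$ is the operator
$$H(S)=\sum_{k=1}^N v_kv_k^{\mathsf T}\otimes H(\lambda_k).$$
Polynomial responses give the usual finite impulse response (FIR) filters. We allow arbitrary responses, and hence any number of taps.

**Definition 1.** A filter bank is *integral Lipschitz* with constant $C>0$ if $\|H(\lambda)\|\le1$ and $g(u)=H(e^u)$ is $C$-Lipschitz. It is *smooth* if $g'$ is also $C$-Lipschitz.

The Lipschitz condition reads $\|\lambda H'(\lambda)\|\le C$. It follows from the two-point condition of [1, 3], imposed on the bank as a whole.

A GNN with $L\ge1$ layers maps $x_0=x\in\mathbb R^N$ to $\Phi(x)=x_L$, where
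$$x_\ell=\sigma_\ell\big(H_\ell(S)\,x_{\ell-1}\big),\qquad \ell=1,\dots,L. \tag{1}$$
Here $\sigma_\ell$ applies a 1-Lipschitz map to the feature vector of each node. This includes ReLU, $\tanh$, the absolute value, biases and nonexpansive multilayer perceptrons. The map may even depend on the node. The numbers of features are unrestricted.

We call $\Phi$ *$C$-stable* if all its banks are integral Lipschitz with constant $C$. We write $\Gamma=LC$, which is the factor through which depth and filter variation enter the stability bound of [3]. The unit gains fix the scale of the output, which could otherwise be inflated by duplicating features. A network with other gains takes the form (1) after its output is divided by their product.

## 3. Discriminability

### 3.1. Discriminative capacity

Let $P$ be the orthogonal projection onto $v_1,\dots,v_K$, where $1\le K<N$. In [1], two signals are nondiscriminable when $P\Phi(x)=P\Phi(y)$. We add a margin to this notion.

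**Definition 2.** For $0<\gamma\le1$, the *discriminative capacity* $d_\gamma(\Phi)$ is the largest dimension of a $C^1$ submanifold $\mathcal M\subset\mathbb R^N$ such that
$$\|P\Phi(x)-P\Phi(y)\|\ge\gamma\|x-y\|\qquad\text{for all }x,y\in\mathcal M. \tag{2}$$

The manifold may be curved, arbitrarily small and chosen to suit the network. An upper bound on $d_\gamma$ therefore applies to every smooth model of the data.

A linear filter bank commutes with $P$, so its capacity is at most $K$. A GNN with $F$ output features has $KF$ low-frequency coefficients, so counting coefficients gives no limit once $F\ge N/K$.

### 3.2. Capacity of stable GNNs

Put
$$\Lambda=1+\log(N/K).$$
The letter $c$ denotes absolute positive constants, which may change from line to line.

**Theorem 1.** *Every $C$-stable GNN with $L$ layers satisfies*
$$d_\gamma(\Phi)\le A\,K\,(c\Lambda)^L,\qquad A=\Big(\frac{2+\Gamma}{\gamma}\Big)^{c(1+\Gamma)/\gamma}. \tag{3}$$
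*The same bound holds when $P$ is any orthogonal projection of rank $K$.*

*Proof.* See Appendix. ∎

The bound does not involve the width, the nonlinearities, the filter order, the node degrees or the spectral gaps. At fixed depth, stability and margin, the fraction $d_\gamma/N$ of discriminated dimensions tends to zero with $K/N$.

The last assertion of the theorem covers other common readouts. Both mean pooling and reading the embedding of a single node have $K=1$. Each resolves only $O(\log^LN)$ input dimensions, however many features it carries.

Next we show that the logarithmic factors do occur.

**Theorem 2.** *Let $N=K2^n$, $L\ge1$ and $C>0$. There are a connected weighted graph with Laplacian $S$ and a $C$-stable GNN with $L$ layers, smooth banks and the absolute value as nonlinearity, such that*
$$d_1(\Phi)\ge K\sum_{m=0}^{L}\binom nm. \tag{4}$$
*Almost every $x\in\mathbb R^N$ is the center of a flat ball of this dimension on which $P\Phi$ is an isometry.*

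*Proof.* See Appendix. ∎

**Corollary 1.** *Fix $L$, $C$ and $\gamma$. The largest capacity of a $C$-stable GNN with $L$ layers, over all generalized Laplacians on $N$ nodes, is*
$$\Theta\big(K\,(1+\log(N/K))^L\big),$$
*uniformly in $1\le K<N$.*

*Proof.* See Appendix. ∎

For $L=1$ this gives a quantitative answer to the questions of [1] about filters and nonlinearities. One nonlinear layer can improve on a linear bank by a factor of order $\log(N/K)$. On the graph of Theorem 2, the absolute value and $1+\log_2(N/K)$ filters achieve this gain. No graph, nonlinearity or number of filters gives a larger order. Further gains have to come from depth.

**Theorem 3.** *Fix $C>0$ and $\gamma,\delta\in(0,1]$. There is $a=a(C,\gamma,\delta)>0$ such that every $C$-stable GNN with $d_\gamma(\Phi)\ge\delta N$ has depth*
$$L\ge \frac{a\Lambda}{\log(1+\Lambda)}.$$
*If the banks are smooth and $S$ has an entrywise positive null vector, then $L\ge a\Lambda$.*

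*Proof.* See Appendix. ∎

The combinatorial and normalized Laplacians have such a null vector. Theorem 2 with $L=\log_2(N/K)$ gives $d_1=N$, so the second bound has the optimal order. Thus the mechanism proposed in [3] can carry all $N$ dimensions into the low band, but it needs essentially logarithmic depth to do so.

In classification one separates finitely many signals, and a bound on dimension does not limit their number. The last result treats this case.

**Theorem 4.** *Let $\Phi$ be $C$-stable with $L$ layers. Let $\mathcal X$ be a finite subset of a ball of radius $r>0$ in $\mathbb R^N$, and suppose that $\|P\Phi(x)-P\Phi(y)\|\ge\gamma r$ for all distinct $x,y\in\mathcal X$. Then*
$$\log|\mathcal X|\le A'K(1+\log N)^{2L},$$
*where $A'$ depends only on $L$, $C$ and $\gamma$.*

*Proof.* See Appendix. ∎

At a fixed relative precision, the low band therefore carries only polylogarithmically many bits per frequency. For $\gamma<1$, packing a ball from Theorem 2 gives sets with $\log|\mathcal X|$ of order $K\Lambda^L$. We do not determine the best exponent between $L$ and $2L$.

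## 4. Examples

We describe the network of Theorem 2, which realizes Haar scattering [13] with stable spectral filters. We then test the hypotheses of Theorem 1.

**Graph topology.** The nodes are $\{1,\dots,K\}\times\{0,1\}^n$. Let $E_j$ average over the first $j$ bits, with $E_0=I$, and let $E_*$ average over all nodes. For $\rho>1$, take the hierarchical Laplacian
$$S=\sum_{j=1}^n(\rho^{-j}-\rho^{-j-1})(I-E_j)+\rho^{-n-1}(I-E_*). \tag{5}$$
Put $Q_j=E_{j-1}-E_j$ for $j\le n$, and $Q_{n+1}=E_n$. For $j\le n$, the matrix $S$ equals $\rho^{-j}$ on the range of $Q_j$. Its other $K$ eigenvalues are at most $\rho^{-n-1}$, so $P=E_n$. Rescaling $S$ together with the responses places any prescribed cutoff between $\lambda_K$ and $\lambda_{K+1}$.

**Filters.** Let $h:[0,1]\to\mathbb R^{n+1}$ equal the basis vector $e_j$ at $\lambda=\rho^{-j}$, and let it be constant outside $[\rho^{-n-1},\rho^{-1}]$. Between consecutive points it moves along a segment, following one fixed smooth step function of $\log_\rho\lambda$. Then $h_j(S)=Q_j$.

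**Network.** A *path* of length $\ell$ is a sequence $j_1<\dots<j_m\le n$, possibly empty, followed by $\ell-m$ copies of $n+1$. Layer $\ell$ has one feature per path, given by
$$x_\ell^{(j_1,\dots,j_\ell)}=\big|h_{j_\ell}(S)\,x_{\ell-1}^{(j_1,\dots,j_{\ell-1})}\big|. \tag{6}$$
For $N=2^{20}$ and $K=1$, a linear bank discriminates one dimension. With one, two and three layers, this network discriminates $21$, $211$ and $1351$.

**Discussion.** Neither stability nor the sign condition on $S$ can be dropped from Theorem 1. Give the coordinate directions of a hypercube generic weights. Its Laplacian then has simple spectrum and eigenvectors with entries $\pm N^{-1/2}$. A bank that isolates every eigenvector, followed by the absolute value, produces the constant features $|v_k^{\mathsf T}x|\,N^{-1/2}\mathbf 1$. Hence $d_1=N$ with $K=L=1$, and Theorem 1 forces the integral Lipschitz constant of this bank to diverge.

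If we keep these eigenvectors and space the eigenvalues geometrically, the same bank becomes stable. For large $N$ the resulting matrix must then have positive off-diagonal entries. In particular, our theorems make no claim about adjacency matrices used as support matrices.

## 5. Conclusions

We measured how much of a graph signal a stable GNN can move below a cutoff frequency. At fixed depth $L$ and fixed margin, the largest possible amount is of order $K(1+\log(N/K))^L$ dimensions. Nonlinearities therefore relax the tradeoff between stability and discriminability by one logarithmic factor per layer, and width cannot replace depth.

The results are asymptotic, and the constant in (3) is large. Three questions remain open: whether the factor $\log(1+\Lambda)$ in Theorem 3 is needed for nonsmooth banks, what the exact exponent is in Theorem 4, and what the capacity is on specific graphs such as grids.

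## Appendix

The differential of the input has rank at most one at each node, and nonlinearities cannot increase this rank. We use Schatten norms to control how much a filter bank can increase it. Lemmas 1 and 2 do this for a class of analytic filters. Lemmas 3 and 4 transfer the conclusion to integral Lipschitz filters.

### A. Resolvent estimates

For $s\in\mathbb R$, define
$$R_s=(I+e^{-s}S)^{-1},\qquad \Psi_s=\partial_sR_s=R_s-R_s^2.$$
Both matrices have spectrum in $[0,1]$. We have $R_\infty=I$ and $R_{-\infty}=\Pi$, the projection onto $\ker S$. Since $\|S\|I-S$ is entrywise nonnegative, a Neumann series shows that $R_s$ is entrywise nonnegative. So is its limit $\Pi$.

At an eigenvalue $\lambda>0$, the matrix $\Psi_s^2$ equals $\kappa(\log\lambda-s)$, where
$$\kappa(u)=\frac{e^{2u}}{(1+e^u)^4},\qquad \hat\kappa(t)=\int\kappa(u)e^{-\mathrm itu}du=\frac{\pi t(1+t^2)}{6\sinh\pi t}. \tag{7}$$
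The Fourier transform is a beta integral. In particular, $\int\kappa=1/6$.

For a vector $b\ge0$, let $Mb=\sup_sR_sb$ entrywise. Then
$$\|Mb\|\le c\|b\|. \tag{8}$$
To see this, apply Perron–Frobenius on each connected component to get $\varphi>0$ with $S\varphi\ge0$. Conjugated by $\operatorname{diag}\varphi$, the semigroup $e^{-tS}$ is contractive on $L^1$ and $L^\infty$ of the measure $\varphi^2$. By the Hopf–Dunford–Schwartz theorem [19, VIII.7], the maximal function of its time averages is bounded on $L^2$ with an absolute constant. Each $R_s$ is a convex combination of these averages.

We write $|\Psi_s|$ for the entrywise absolute value.

**Lemma 1.** *There are $s_1,\dots,s_N\in[-\infty,\infty)$ such that, for all $b\ge0$,*
$$\sum_i\int_{s_i}^\infty(|\Psi_s|b)_i^2\,ds\le c\Lambda\|b\|^2,\qquad \sum_i\int_{-\infty}^{s_i}\|\Psi_se_i\|^2ds\le K. \tag{9}$$

*Proof.* The entry $(R_s)_{ii}$ is positive and nondecreasing in $s$, and it tends to $1$. Set
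$$s_i=\inf\{s:(R_s)_{ii}\ge K/N\}.$$
We have $\|\Psi_se_i\|^2\le(\Psi_s)_{ii}$, whose integral over $s<s_i$ is at most $K/N$. This proves the second bound.

For the first bound, fix $i$ and let $u=R_se_i/(R_s)_{ii}$. Then $u_i=1$, and $(e^sI+S)u$ vanishes outside $i$. So the other entries of $u$ form the vector $(e^sI+S')^{-1}z$, where $S'$ is $S$ without row and column $i$, and $z=(-S_{ji})_{j\ne i}\ge0$. The derivative of this vector is $-e^s(e^sI+S')^{-2}z$, which is entrywise nonpositive by the same Neumann series. Hence $(R_s)_{ij}/(R_s)_{ii}$ is nonincreasing in $s$. (This ratio is the Laplace transform of a hitting time.)

With $\alpha_s=\partial_s\log(R_s)_{ii}\ge0$, the monotonicity says that $(\Psi_s)_{ij}\le\alpha_s(R_s)_{ij}$. Therefore
$$|\Psi_s|_{ij}\le2\alpha_s(R_s)_{ij}-(\Psi_s)_{ij}.$$
Since $\int_{s_i}^\infty\alpha_s\,ds\le\log(N/K)$, we obtain
$$\int_{s_i}^\infty(|\Psi_s|b)_i\,ds\le2\log(N/K)\,(Mb)_i+(R_{s_i}b)_i-b_i\le2\Lambda(Mb)_i.$$
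Also $|\Psi_s|b\le R_sb+R_s^2b\le2MMb$, because $b\le Mb$. So the first sum in (9) is at most $4\Lambda\|MMb\|^2$. Apply (8) twice. ∎

View a complex $NF\times d$ matrix $X$ as $N$ blocks $X_i$ of size $F\times d$. Let $\|X_i\|_p$ be the Schatten norm, that is, the $\ell^p$ norm of the singular values. Set
$$\|X\|_{[p]}=\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.$$
The norms $[4]$ and $[4/3]$ are dual under the pairing $\operatorname{Tr}X^{\mathsf T}Y$. Block diagonal contractions do not increase any norm $[p]$. By the triangle inequality, neither do entrywise nonnegative $N\times N$ contractions such as $R_s$ and $\Pi$.

**Lemma 2.** *For every such $X$,*
$$\int\|\Psi_sX\|_{[4/3]}^2\,ds\le6\|X\|_{[4/3]}^2, \tag{10}$$
$$\int\|\Psi_sX\|_{[4]}^2\,ds\le c\sqrt\Lambda\,\|X\|_{[4]}^2+\sqrt{Kd}\,\|X\|^2. \tag{11}$$

*Proof.* Inequality (10) is a resolvent form of the cotype estimates in [15, 16], and it has a short direct proof. The Ball–Carlen–Lieb inequality [17] gives, for $1<p\le2$,
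$$\tfrac12\big(\|Y+Z\|_p^2+\|Y-Z\|_p^2\big)\ge\|Y\|_p^2+(p-1)\|Z\|_p^2.$$
So the convex $C^1$ function $q=\|\cdot\|_{[4/3]}^2$ satisfies
$$\tfrac12\big(q(U)+q(V)\big)\ge q\big(\tfrac{U+V}2\big)+\tfrac1{12}q(U-V).$$
Bounding $q(\frac{U+V}2)$ below by the tangent at $U$ yields
$$Dq(U)[U-V]\ge q(U)-q(V)+\tfrac16q(U-V).$$
Take $U=R_sX$ and $V=R_sU$. Then $q(V)\le q(U)$ and $U-V=\Psi_sX=\partial_sU$. Thus $\partial_sq(R_sX)\ge q(\Psi_sX)/6$, and integration gives (10).

For (11), split the pairs $(i,s)$ according to whether $s>s_i$. Consider the linear map
$$X\mapsto\big(\mathbf 1_{s>s_i}(\Psi_sX)_i\big)_{i,s}$$
from the norm $[p]$ to the $L^2$ space over $(i,s)$ with values in the Schatten class $p$. For $p=2$ its norm is at most $1$, by (7). For $p=\infty$ its norm is at most $c\sqrt\Lambda$, by (9) with $b_j=\|X_j\|$. Complex interpolation of Schatten classes bounds its norm for $p=4$ by $c\Lambda^{1/4}$. This gives the first term of (11).

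For $s\le s_i$, use
$$\|(\Psi_sX)_i\|_4^2\le\|(\Psi_sX)_i\|\,\|(\Psi_sX)_i\|_2\le\|\Psi_se_i\|\,\|X\|\,\|(\Psi_sX)_i\|_2.$$
By Cauchy–Schwarz, (9) and (7), these pairs contribute at most $\sqrt K\,\|X\|\,\|X\|_{[2]}\le\sqrt{Kd}\,\|X\|^2$. ∎

### B. From analytic to integral Lipschitz filters

Call an operator *$\beta$-tame* if it has the form
$$T=\Pi\otimes m_0+\int\Psi_s^2\otimes m(s)\,ds, \tag{12}$$
where $m_0$ and $m(s)$ are complex matrices of norm at most $\beta$. Then $\|T\|\le\beta$, and $T^{\mathsf T}$ is also $\beta$-tame.

**Lemma 3.** *Let $H$ be integral Lipschitz with constant $C$. There is a bounded continuous family of operators $H^w$ on $\operatorname{Re}w\ge0$, analytic in the interior, with the following properties.*

*(a) $\|H^w-H(S)\|\le cC|w|^k$ for $k=1$, and also for $k=2$ if $H$ is smooth.*

*(b) If $\operatorname{Re}w=4$, then $H^w$ is $c|w|$-tame.*

*Moreover, for every $\varepsilon>0$ there is a real $\beta$-tame operator $T$ with $\|T-H(S)\|\le\varepsilon$, where $\beta$ depends only on $C$ and $\varepsilon$.*

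*Proof.* Extend $g(u)=H(e^u)$ beyond $u_0=\log\lambda_N$ by the formula $3g(2u_0-u)-2g(3u_0-2u)$. Multiply it by a slowly varying cutoff that equals $1$ at the logarithms of all positive eigenvalues. We get a compactly supported $g$ with $\|g\|\le5$ and $\|g^{(k)}\|\le12C$ almost everywhere, for the values of $k$ in (a). In particular, $\hat g$ is integrable. Define
$$\hat g_w(t)=\big(2e^{-w|t|}-e^{-2w|t|}\big)\hat g(t),\qquad H^w=\Pi\otimes H(0)+\sum_{\lambda_j>0}v_jv_j^{\mathsf T}\otimes g_w(\log\lambda_j).$$
This family is bounded, continuous and analytic as claimed.

We use the following consequence of Cauchy–Schwarz and Plancherel. A scalar function $a\in W^{1,2}(\mathbb R)$ is the Fourier transform of a kernel whose $L^1$ norm is at most $c\|a\|_{W^{1,2}}$.

The function $g-g_w$ is obtained from $g^{(k)}$ by the multiplier
$$a_w(t)=(1-e^{-w|t|})^2/(\mathrm it)^k.$$
For $|w|=1$, this multiplier is continuous, and $|a_w|+|a_w'|\le c/(1+|t|)$ for $t\neq0$. So its kernel has $L^1$ norm at most $c$. In general $a_w(t)=|w|^ka_{w/|w|}(|w|t)$, and dilating a multiplier preserves the $L^1$ norm of its kernel. This proves (a).

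By (7), the function $1/\hat\kappa$ and its derivative are bounded by $ce^{\pi|t|}$. Since $4>\pi$, the multiplier $(2e^{-w|t|}-e^{-2w|t|})/\hat\kappa(t)$ has $W^{1,2}$ norm at most $c|w|$ when $\operatorname{Re}w=4$. Hence $g_w=\kappa*m$ with $\sup\|m\|\le c|w|$, which proves (b).

For the last claim, convolve $g$ with a Gaussian of standard deviation $\tau=\varepsilon/(12C)$. The error is at most $\varepsilon$, and $e^{-\tau^2t^2/2}/\hat\kappa(t)$ belongs to $W^{1,2}$. ∎

**Lemma 4.** *Let $B,G,D_1,\dots,D_L$ be real contractions, where $B$ and $G$ have $d$ columns. Put*
$$Z(T_1,\dots,T_L)=\tfrac1d\operatorname{Tr}\big(B^{\mathsf T}D_LT_L\cdots D_1T_1G\big).$$
*Suppose that $|Z(T_1,\dots,T_L)|\le\tau\beta^L$ for every $\beta$ and all $\beta$-tame $T_\ell$. Suppose also that $Z(H_1(S),\dots,H_L(S))\ge\eta>0$ for some integral Lipschitz banks with constant $C$. Then*
$$\log\frac1\tau\le cL+c\,\frac{1+\Gamma}\eta\,\log\frac{2+\Gamma}\eta. \tag{13}$$
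*For smooth banks, the last logarithm can be replaced by $\log(2/\eta)$.*

*Proof.* Let $f(w)=Z(H_1^w,\dots,H_L^w)$. Lemma 3 gives
$$|f(w)-f(0)|\le e^{c\Gamma|w|}-1,\qquad |f(\mathrm iy)|\le e^{c\Gamma|y|^k},\qquad |f(4+\mathrm iy)|\le\tau\,(c|4+\mathrm iy|)^L.$$
Take $\theta=c_0\eta/(1+\Gamma)$ with a small absolute constant $c_0$. Then $\theta\le1$ and $|f(\theta)|\ge\eta/2$.

The function $f$ is bounded and analytic in the strip $0<\operatorname{Re}w<4$, and continuous on its closure. Hence $\log|f(\theta)|$ is at most the Poisson integral of the boundary values of $\log|f|$ [18]. The Poisson densities on the left and right lines are
$$\omega_\mp(y)=\frac{\sin(\pi\theta/4)}{8\,\big(\cosh(\pi y/4)\mp\cos(\pi\theta/4)\big)}.$$
They satisfy
$$\int\omega_+=\frac\theta4,\qquad \omega_+(y)\le c\theta e^{-|y|/2},\qquad \omega_-(y)\le\frac{c\theta e^{-|y|/2}}{\theta^2+y^2}.$$
Consequently $\int|y|\,\omega_-\le c\theta\log(2/\theta)$ and $\int y^2\omega_-\le c\theta$. With $k=1$ we get
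$$\log\frac\eta2\le c\Gamma\theta\log\frac2\theta+\frac\theta4\log\tau+cL\theta.$$
Dividing by $\theta$ gives (13). For smooth banks take $k=2$, which removes the factor $\log(2/\theta)$. ∎

### C. Proofs of the main results

**Proof of Theorem 1.** Let $P$ be any orthogonal projection of rank $K$, and let $\mathcal M$ satisfy (2) and have dimension $d\ge1$.

*Linearization.* In a chart of $\mathcal M$, all the maps $x_\ell$ are locally Lipschitz. By Rademacher's theorem they are differentiable at a common point, with differentials $G_\ell$. After a linear change of the chart, $G=G_0$ has orthonormal columns.

Since the nonlinearities are 1-Lipschitz at each node, we have $\|(G_\ell)_iu\|\le\|(H_\ell(S)G_{\ell-1})_iu\|$ for all $u\in\mathbb R^d$. Hence $G_\ell=D_\ell H_\ell(S)G_{\ell-1}$ for some block diagonal contraction $D_\ell$. Put
$$J=D_LH_L(S)\cdots D_1H_1(S). \tag{14}$$
By (2), all $d$ singular values of $PJG$ are at least $\gamma$. Let $B$ be the isometry in the polar decomposition of $PJG$. Then $PB=B$ and $\operatorname{Tr}(B^{\mathsf T}JG)\ge\gamma d$.

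*The two ends.* Each block of $G$ is a single row, so $\|G\|_{[4/3]}=\sqrt d$. From $PB=B$ we get $\|B_i\|\le\|Pe_i\|$, and thus $\|B\|_{[\infty]}^2\le K$. It follows that
$$\|B\|_{[4]}^2\le\|B\|_{[\infty]}\|B\|_{[2]}\le\sqrt{Kd}.$$
Define the norm
$$\|X\|_*=\|X\|_{[4]}+(Kd)^{1/4}\|X\|.$$
Then $\|B\|_*\le2(Kd)^{1/4}$, and block diagonal contractions do not increase $\|\cdot\|_*$.

*One layer.* Let $T$ be $\beta$-tame. By (12), Cauchy–Schwarz and Lemma 2,
$$\begin{aligned}|\operatorname{Tr}(Y^{\mathsf T}TX)|&\le\beta\|Y\|_{[4/3]}\|X\|_{[4]}+\beta\int\|\Psi_sY\|_{[4/3]}\|\Psi_sX\|_{[4]}\,ds\\&\le c\beta\Lambda^{1/4}\|Y\|_{[4/3]}\|X\|_*.\end{aligned}$$
Duality and the bound $\|T\|\le\beta$ give
$$\|TX\|_*\le c\beta\Lambda^{1/4}\|X\|_*. \tag{15}$$

*All layers.* Let $T_1,\dots,T_L$ be $\beta$-tame. Apply (15) $L$ times to bound $T_1^{\mathsf T}D_1^{\mathsf T}\cdots T_L^{\mathsf T}D_L^{\mathsf T}B$, and pair the result with $G$. This shows that the hypotheses of Lemma 4 hold with
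$$\eta=\gamma,\qquad\tau=2c^L\,(K\Lambda^L/d)^{1/4}.$$
Inequality (13) now rearranges to (3). ∎

**Proof of Theorem 2.** Use the construction of Section 4. The matrix (5) has zero row sums and negative off-diagonal entries, so it is the Laplacian of a connected weighted graph.

We have $\|h\|\le1$, and the first two derivatives of $h$ in $\log\lambda$ are $O(1/\log\rho)$. The response of each layer is a submatrix of $I\otimes h(\lambda)$. So for large $\rho$, depending only on $C$, all banks are smooth and integral Lipschitz with constant $C$.

Set $E_{n+1}=E_n$ and $\mathcal W_0=\mathbb R^N$. Let $\mathcal W_\ell$ be the direct sum of the spaces $\operatorname{ran}E_{j_\ell}$ over all paths of length $\ell$. We claim that there are finitely many open polyhedral cones, covering $\mathbb R^N$ up to a null set, on each of which $x\mapsto x_\ell$ agrees with a linear isometry onto $\mathcal W_\ell$.

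This is clear for $\ell=0$. Assume it for $\ell-1$. Since $E_j=\sum_{k>j}Q_k$ for $j\le n$, the bank of layer $\ell$ maps $\mathcal W_{\ell-1}$ isometrically onto the direct sum of the spaces $\operatorname{ran}Q_{j_\ell}$. On each cone, every entry of the filtered signal is therefore a nonzero linear functional of $x$. Subdivide the cone according to their signs.

For $j\le n$, the space $\operatorname{ran}Q_j$ consists of the signals that ignore the first $j-1$ bits and change sign with bit $j$. The sign pattern of a nowhere vanishing such signal has the same two properties. Multiplication by this pattern maps $\operatorname{ran}Q_j$ isometrically onto $\operatorname{ran}E_j$. For $j=n+1$, the sign pattern ignores all bits, and multiplication by it maps $\operatorname{ran}E_n$ isometrically onto itself. This proves the claim.

Each summand of $\mathcal W_L$ contains $\operatorname{ran}P$, and there are $\sum_{m\le L}\binom nm$ summands. Pull back the direct sum of these copies of $\operatorname{ran}P$ by the isometry of a cone. We get a subspace of the dimension in (4), along which $P\Phi$ preserves distances inside that cone. ∎

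*Remark.* FIR filters attain the same dimension at any margin $\gamma<1$. Choose $\rho$ so that the derivative bounds are strict, and replace $h$ by its Bernstein polynomials. These have norm at most $1$ and converge to $h$ in $C^2[0,1]$. At a fixed point of a cone, the signs eventually agree with those above, and the Jacobians converge.

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, let $n=\lfloor\log_2(N/K)\rfloor$. If $n=0$, the identity network suffices. Otherwise, pad (5) with an identity block to reach size $N$. This does not change the $K$ lowest eigenvectors. The sum in (4) is at least a constant depending on $L$ times $(1+n)^L$. ∎

**Proof of Theorem 3.** If $L\ge\Lambda$, there is nothing to prove. Otherwise, take logarithms in $\delta N\le AK(c\Lambda)^L$. This gives $\Lambda\le a^{-1}L\log(1+\Lambda)$ for a suitable $a=a(C,\gamma,\delta)$, which is the first claim.

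For the second claim, we measure the columns of each block separately. Define
$$\|X\|_{(p)}=\Big(\sum_i\Big(\sum_j\|X_ie_j\|^p\Big)^{2/p}\Big)^{1/2}.$$
Block diagonal contractions do not increase these norms. We claim that every $\beta$-tame $T$ satisfies
$$\|TX\|_{(3)}\le c\beta\|X\|_{(3)}. \tag{16}$$

Let $S\varphi=0$ with $\varphi>0$, and conjugate all operators by $\operatorname{diag}\varphi$. Then $e^{-tS}$ becomes a symmetric Markov semigroup for the measure $\mu=\varphi^2$, and the norm $(p)$ becomes that of $L^2(\mu;\ell^p(\mathbb C^F))$. Stein's inequality [14], in its Hilbert-valued form [16, Theorem 2], states that for $1<p<\infty$,
$$\Big\|\Big(\int_0^\infty\|tSe^{-tS}f\|^2\,\frac{dt}t\Big)^{1/2}\Big\|_{L^p(\mu)}\le c_p\|f\|_{L^p(\mu)}.$$
Here the inner norm is taken at each node, and $c_p$ depends only on $p$.

With $\lambda=e^s$, we have $\Psi_s=\int_0^\infty\lambda e^{-\lambda t}\,tSe^{-tS}dt$. By Jensen's inequality, $\int\|\Psi_sf\|^2ds$ is at most the inner integral above at every node. Pairing (12) with a dual function and using Cauchy–Schwarz and Hölder, we find that $T$ has norm at most $c_p\beta$ on Hilbert-valued $L^p(\mu)$, with a new constant $c_p$.

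In particular, $T$ has norm at most $c\beta$ on $L^{6/5}(\mu;\ell^2(\mathbb C^F))$. Applying the bound column by column, the same holds on $L^6(\mu;\ell^6(\mathbb C^F))$. Interpolation at the midpoint gives $L^2(\mu;\ell^3(\mathbb C^F))$, which proves (16).

Now take $J$ from (14), for a manifold of dimension at least $\delta N$. Let $B$ be the partial isometry in the polar decomposition of $PJ$. Then $PB=B$ and $\operatorname{Tr}(B^{\mathsf T}J)\ge\gamma\delta N$. Also $\|B\|_{(\infty)}\le\sqrt K$ and $\|B\|_{(2)}\le\sqrt N$, so Hölder's inequality gives $\|B\|_{(3)}\le N^{1/3}K^{1/6}$. The dual norm of the identity is $\|I\|_{(3/2)}=\sqrt N$.

By (16), Lemma 4 applies with $d=N$, $G=I$, $\eta=\gamma\delta$ and $\tau=c^L(K/N)^{1/6}$. Its smooth case gives
$$\log\frac NK\le cL+c\,\frac{1+LC}{\gamma\delta}\log\frac2{\gamma\delta}.$$
Hence $L\ge a\Lambda$, after decreasing $a$ if necessary. ∎

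**Proof of Theorem 4.** Assume $|\mathcal X|\ge2$. We use a dual form of Fernique's functional [20]. For a map $z:\mathcal X\to\mathbb R^F$ and a standard Gaussian vector $\xi$, put
$$\nu(z)=\inf_b\ \mathbb E\max_{x\in\mathcal X}\big(\langle\xi,z(x)\rangle+b(x)\big),$$
where $b$ ranges over real functions with average zero on $\mathcal X$. This functional is nonnegative, homogeneous and subadditive. It has three further properties.

1. If $\sigma$ is Lipschitz, then $\nu(\sigma\circ z)\le\operatorname{Lip}(\sigma)\,\nu(z)$. This follows from the Sudakov–Fernique inequality [21, Theorem 2.2.3]: of two Gaussian processes with equal means, the one with smaller increments has the smaller expected maximum.

2. If $z$ is scalar with mean square $t^2>0$, then $\nu(z)\le t$. Indeed, take $b=(t^2-z^2)/(2t)$ and use $\xi z-z^2/(2t)\le t\xi^2/2$.

3. If the points $z(x)$ are pairwise at least $\Delta$ apart, then $\Delta\sqrt{\log(|\mathcal X|/2)}\le c\,\nu(z)$. Indeed, if the expectation for a given $b$ equals $m$, then $b\le m$ everywhere. So $b\ge-m$ on at least half of $\mathcal X$, and on that subset $\mathbb E\max\langle\xi,z\rangle\le2m$. Sudakov's minoration [22, Theorem 3.18] bounds this expectation below by $c^{-1}\Delta\sqrt{\log(|\mathcal X|/2)}$.

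Choose $\varepsilon$ with $(1+\varepsilon)^L-1=\gamma/4$. By Lemma 3 there are real $\beta$-tame operators $T_\ell$ within $\varepsilon$ of $H_\ell(S)$, where $\beta=\beta(L,C,\gamma)$.

The $(i,j)$ block of $T_\ell$ has norm at most $\beta W_{ij}$, where $W=\Pi+\int|\Psi_s|^2ds$ and the square is a matrix square. Apply Lemma 1 with $K=1$, using $(|\Psi_s|b)_i\le\|\Psi_se_i\|\,\|b\|$ for $s\le s_i$. This gives $b^{\mathsf T}Wb\le c(1+\log N)\|b\|^2$ for all vectors $b\ge0$. Since $W$ is symmetric and entrywise nonnegative, $\|W\|\le c(1+\log N)$.

Let $x^\circ$ be the center of the ball, with layer outputs $x^\circ_\ell$. For $x\in\mathcal X$, define
$$z_0=x-x^\circ,\qquad z_\ell=\sigma_\ell\big(H_\ell(S)x^\circ_{\ell-1}+T_\ell z_{\ell-1}\big)-x^\circ_\ell.$$
By induction, $\|x_\ell-x^\circ_\ell-z_\ell\|\le((1+\varepsilon)^\ell-1)r$. So the points $Pz_L(x)$ are pairwise at least $\gamma r/2$ apart.

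Let $\nu_\ell\in\mathbb R^N$ have entries $\nu((z_\ell)_i)$. Property 2 gives $\|\nu_0\|\le r$. Subadditivity and property 1 give $\nu_\ell\le\beta W\nu_{\ell-1}$ entrywise. Since $Pz_L=\sum_iPe_i\otimes(z_L)_i$, we conclude that
$$\nu(Pz_L)\le\sum_i\|Pe_i\|\,(\nu_L)_i\le\sqrt K\,\big(c\beta(1+\log N)\big)^L\,r.$$
Property 3 with $\Delta=\gamma r/2$ completes the proof. ∎
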